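# When do Boolean mass-balance solutions carry a flux?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean constraint satisfaction problem Hard-MB asks that every compound used by the active reactions be both produced and consumed. We determine when its solutions on random reaction networks support an actual non-negative stationary flux. The answers do not depend on the law of the i.i.d. stoichiometric coefficients. We first consider networks that are closed, or that are sufficiently connected and have nutrients and sinks open with equal probability. Away from the transition lines, we compute the size of the largest Boolean solution and the number of reactions that can carry flux. One scalar equation governs both: the Boolean problem takes its largest root, and the linear problem takes the root selected by a Maxwell construction. We then treat typical solutions at chemical potential $\theta$ in closed bimolecular networks of large mean degree $\lambda$. For $\lambda e^\theta$ between two explicit constants, about $1.28$ and $3.31$, these solutions are extensive and have more reactions than metabolites, yet almost all their reactions are blocked. Above the second constant, almost none are.

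## I. Introduction

A metabolic network can operate at steady state only if its reaction rates balance the production and consumption of every internal compound. When reactions are irreversible the rates must also be non-negative, and some reactions are then *blocked*: their rate vanishes in every steady state. Blocked reactions can be found by linear programming once the stoichiometry is known [1]. A cheaper approach looks only at the wiring and discards reactions that lead to dead ends [2].

Seganti, De Martino and Ricci-Tersenghi [3] turned this topological requirement into a constraint satisfaction problem (CSP), Hard-MB, and studied it on random reaction networks by the cavity method. They observed that a Boolean solution need not correspond to a flux state. As a necessary test, they proposed that active reactions should be at least as numerous as available metabolites. Their sequel [4] connected these CSPs with network expansion. Linear flux problems on random graphs have been studied separately, by cavity and numerical methods [5]. To our knowledge, it has not been determined how much of a Boolean solution survives when the linear equations are restored.

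In this paper we answer this question in two settings. Theorem 1 concerns the largest solution, at finite connectivity and with boundary conditions that treat nutrients and sinks alike. It shows that, away from the transition lines, an equal-area rule decides whether Hard-MB is asymptotically exact. Theorem 2 concerns typical solutions in closed, highly connected bimolecular networks. It exhibits a transition from blocked to flux-carrying solutions at which the limiting Boolean densities have no singularity.

Two known ideas enter the proofs. The first is a correspondence between random orientations and random subsets, which underlies Wendel's theorem [6] and appears in [7–9]. Results of Wendel type [6,10,11] concern vectors in general position or with independent dense entries, and do not count blocked reactions. The second is the rank formula for sparse matrices [12]. Neither applies directly to a Boolean solution, in which the directions of the reactions are strongly correlated. We overcome this with exponential estimates that survive conditioning on the absence of dead ends.

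The model is defined in Section II and the results are stated in Section III. All proofs are in the Appendix.

## II. Problem statement

### A. Random reaction networks

We use the Poisson version of the ensemble of [3]. Fix $\lambda>0$ and $q\in[0,1]$, and put $D_R(1)=1-q$, $D_R(2)=q$. The network $G$ has $M$ metabolites. For $d,d'\in\{1,2\}$, the number of reactions with $d$ substrates and $d'$ products is Poisson with mean
$$M\lambda D_R(d)D_R(d')/(1+q).$$
Such a reaction has $d$ negative and $d'$ positive *legs*. Each leg is attached to a uniformly random metabolite and carries a stoichiometric coefficient drawn from a fixed, arbitrary law on $(0,\infty)$. Unit coefficients are allowed, and all choices are independent. Summing the signed coefficients gives the stoichiometric matrix $\sigma_i^m$. The in- and out-degrees of a metabolite are asymptotically independent Poisson variables of mean $\lambda$.

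A metabolite whose legs all have one sign is a *leaf*, that is, a nutrient or a sink. Each leaf is independently *open* to the environment with probability $\rho$. All remaining metabolites are *balanced*. The case $\rho=1$ is the setting of [3] with all nutrients available and free sinks. For $\rho=0$ the network is *closed*.

### B. Constraints: Boolean versus linear mass balance

A *flux* is a vector $J\ge0$ such that
$$\sum_i\sigma_i^mJ_i=0\qquad\text{for every balanced }m. \tag{1}$$
A set $H$ of reactions is a *solution* of Hard-MB if every balanced metabolite has, within $H$, either legs of both signs or no legs. In the first case the metabolite is *available*. We write $n(H)$ for the number of available metabolites. The measure studied in [3] is, for a closed network,
$$P_\theta(H)\propto e^{\theta|H|}\qquad\text{on solutions }H. \tag{2}$$
Unions of solutions are solutions. There is therefore a largest one, $H_{\max}$, on which (2) concentrates as $\theta\to\infty$.

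Let $U(H)$ be the number of reactions that have positive rate in some flux supported in $H$. The other reactions of $H$ are *blocked in $H$*. The support of a flux is a solution, so
$$U(H)\le U(G)=U(H_{\max})\le |H_{\max}|.$$
Conversely, any solution is the support of a flux for *some* choice of coefficients, since these can be rescaled separately at each metabolite. Hard-MB is thus the strongest condition that follows from the signs alone. We want to compare $U(H)$ with $|H|$ for the coefficients that the network actually has.

## III. Results

### A. The largest solution

Put $\varepsilon=\rho e^{-\lambda}$ and $g(u)=(1-q)u+qu^2$, and define
$$f(x)=\frac{\lambda\,g(\varepsilon+x)^2}{2(1+q)},\qquad \Phi(x)=e^{-f'(x)}+(1-x)f'(x)+f(x).$$
Since $\Phi'(x)=f''(x)\,[1-x-e^{-f'(x)}]$, every maximizer of $\Phi$ on $[0,1]$ solves
$$x=1-e^{-f'(x)}. \tag{3}$$
Let $x_+$ be the largest root of (3) in $[0,1]$.

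**Theorem 1.** *Assume that*

- *(a) either $\rho=0$, or $\lambda\ge1$ and $\lambda e^{-\lambda}(1+4q+q^2)<1+q$;*
- *(b) either $x_+=0$, or $f''(x_+)(1-x_+)<1$;*
- *(c) $\Phi$ has a unique maximizer $x_*$ on $[0,1]$.*

*Then, in probability as $M\to\infty$,*
$$\frac{|H_{\max}|}{M}\to2f(x_+),\qquad \frac{U(G)}{M}\to2f(x_*).$$

Condition (a) holds for all $\lambda\ge1$ if $q\le0.81$, and for all $q$ if $\lambda\ge1.52$. Conditions (b) and (c) exclude the transition lines themselves.

The difference of $\Phi$ between two roots is the signed area between the curves $x=1-e^{-a}$ and $a=f'(x)$. Hence $x_*$ is chosen by Maxwell's rule. When $x_*=x_+$, all but $o(M)$ of the reactions allowed by Hard-MB can carry flux. Otherwise an extensive part of $H_{\max}$ is blocked.

The discrepancy can be very large. Take $\rho=1$ and $\lambda=3$, so that the whole network is a Boolean solution, and evaluate the formula numerically. At $q=0.8$, all but $o(M)$ reactions can carry flux. At $q=0.9$ only a fraction of about $6\times10^{-5}$ can, although there are $1.58$ reactions per metabolite.

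For closed networks the picture is explicit. Let $a_1\approx1.904$ and $a_2\approx3.594$ be the positive roots of
$$e^a=1+3a\qquad\text{and}\qquad e^{-a}(1+a)+\tfrac a4(1-e^{-a})=1,$$
respectively. Put $\lambda_j=a_j/(1-e^{-a_j})^3$, so that $\lambda_1\approx3.089$ and $\lambda_2\approx3.907$.

**Corollary.** *Let $\rho=0$. The following hold with probability tending to one.*

1. *If $q\le1/7$, then $U(G)=|H_{\max}|-o(M)$ for every $\lambda$.*
2. *If $q>1/7$, there is an open interval of $\lambda$ on which $|H_{\max}|=\Theta(M)$ but $U(G)=o(M)$.*
3. *If $q=1$, then $|H_{\max}|=o(M)$ for $\lambda<\lambda_1$, the conclusion of part 2 holds for $\lambda_1<\lambda<\lambda_2$, and that of part 1 holds for $\lambda>\lambda_2$.*

The numbers $\lambda_1/4$ and $\lambda_2/4$ are the core and satisfiability thresholds of random 4-XORSAT [13,14].

### B. Typical solutions

We now take $q=1$ and $\rho=0$, and sample from (2). With $y=e^a-1$, define
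$$\mu(a)=\frac{y^2}{1+y^2},\qquad w(a)=\frac{y(1+y)}{1+y^2},\qquad C(a)=\frac{a}{w(a)^3}.$$
The function $C$ increases to infinity on $[a_1,\infty)$. Put $c_1=C(a_1)\approx1.28$ and $c_2=C(a_2)\approx3.31$.

**Theorem 2.** *Let $q=1$ and $\rho=0$. Fix $c>c_1$ with $c\ne c_2$, and let $a>a_1$ solve $C(a)=c$. For every $\delta>0$ there is $\lambda_0$ with the following property. Fix $\lambda\ge\lambda_0$ and sample $H$ from (2) at $\theta=\log(c/\lambda)$. Then, with probability tending to one over $G$ and $H$,*
$$\Big|\frac{n(H)}M-\mu(a)\Big|\le\delta,\qquad \Big|\frac{|H|}M-\frac{a\,w(a)}2\Big|\le\delta,$$
*and*
$$U(H)\le\delta M\quad\text{if }c<c_2,\qquad\qquad U(H)\ge|H|-\delta M\quad\text{if }c>c_2.$$

The limiting number of active reactions per available metabolite is $a/[2(1-e^{-a})]$. Across the blocked range $c_1<c<c_2$ it rises from about $1.12$ to $1.85$. The counting test of [3] is therefore passed throughout a range in which almost no reaction can carry flux.

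Both limiting Boolean densities are analytic at $c_2$. The transition leaves no trace in the curves of activity against $\theta$ in this limit.

## IV. Outlook

In the regimes treated here, the topology of a random network determines how many of its reactions can carry flux, whatever the law of the coefficients. Dead-end removal gives the right answer precisely when the largest root of (3) is also the global maximizer of $\Phi$.

Several cases remain open. Our method needs a stable root of (3), and this is the origin of the restriction $c>c_1$ in Theorem 2. We have not treated typical solutions at small $\lambda$ or at $q<1$. The argument also relies on the symmetry between substrates and products. It therefore covers neither unequal opening probabilities for nutrients and sinks, nor the comparison of Soft-MB with Von Neumann's inequalities.

## Appendix: Proofs

An event holds *with exponentially high probability* (w.e.h.p.) if its complement has probability at most $e^{-\gamma M}$ for some $\gamma>0$ and all large $M$. We write $(n)_t=n(n-1)\cdots(n-t+1)$.

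### A. A symmetric ensemble and random halving

Whether a metabolite of $G$ is open depends on the directions of its reactions. We first study an ensemble without this dependence.

A *type* $\tau$ specifies $d$, $d'$ and a set of $j_\tau$ legs declared *external*. The other $k_\tau$ legs are *internal*. With $0^0=1$, put
$$b_\tau=\frac{\lambda D_R(d)D_R(d')\,\varepsilon^{j_\tau}}{1+q},\qquad\text{so that}\qquad \sum_\tau b_\tau x^{k_\tau}=2f(x).$$
Only types with $b_\tau>0$ are considered.

The network $B_M$ has $M$ metabolites, all balanced, and a Poisson$(Mb_\tau)$ number of reactions of type $\tau$. Internal legs are placed and weighted as in $G$, and external legs are ignored. The law of $B_M$ is unchanged if each reaction is reversed according to a fair coin. For $\rho=0$, $B_M$ is $G$.

The following lemma is a form of the orientation–subset correspondence of [7–9].

**Lemma 1.** *Let $\mathcal K$ be a convex set and let $v_1,\dots,v_N$ be vectors. Choose independent fair signs, and let $X$ be a uniformly random subset of the vectors. Then*
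$$\mathbf P\big(\mathcal K\cap\operatorname{cone}(\pm v_1,\dots,\pm v_N)\neq\emptyset\big)=\mathbf P\big(\mathcal K\cap\operatorname{span}X\ne\emptyset\big).$$

*Proof.* For convex $\mathcal K'$, the set $I=\{t:tv_i\in\mathcal K'\}$ is an interval. Hence
$$\mathbf 1[I\cap[0,\infty)\ne\emptyset]+\mathbf 1[I\cap(-\infty,0]\ne\emptyset]=\mathbf 1[I\ne\emptyset]+\mathbf 1[0\in I].$$
Take for $\mathcal K'$ the Minkowski difference of $\mathcal K$ and the sum of the sets attached to the other indices. The identity lets us replace the random half-line along $v_i$ by $\mathbb Rv_i$ or $\{0\}$, each with probability $1/2$. Do this for each $i$ in turn. ∎

### B. The rank of the halved network

Identify a reaction with its vector $\sigma_i\in\mathbb R^M$. Let $\Phi_\beta$ denote $\Phi$ with $f$ replaced by $\beta f$.

**Lemma 2.** *For $\beta>0$, take a Poisson$(\beta Mb_\tau/2)$ number of reactions of each type. Their expected rank, divided by $M$, tends to*
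$$R(\beta)=1+\beta f(1)-\max_{[0,1]}\Phi_\beta.$$

This is the formula of [12]. The entries considered there do not include a prescribed sign pattern within each reaction, so we repeat the argument, which is short for Poisson degrees.

We use their pinning lemma [12, Proposition 2.3] in the following form. Call a coordinate *frozen* if it vanishes on the whole kernel of a matrix. Given $L$ and $\delta>0$, there is $T$ such that the following holds for every matrix with $M$ columns, $M$ large. Append a uniform number in $\{1,\dots,T\}$ of unit rows at independent uniform positions, and then choose $L$ independent uniform coordinates. With probability at least $1-\delta$, the unfrozen ones among them are linearly independent as functionals on the kernel.

*Proof.* We may take $\beta=1$. Write $f=\sum f_kx^k$, so that $Mf_k$ is the mean number of reactions with $k$ internal legs. Regard the reactions as rows, and append the pinning rows, which change the nullity by at most $T$. Below, $\alpha$ is the current fraction of frozen coordinates.

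Suppose that a Poisson number, of bounded mean, of random rows is added. By the pinning lemma, their unfrozen coordinates can be treated as linearly independent. The resulting error in the expected nullity tends to zero as $L\to\infty$ and $\delta\to0$. We omit these errors and terms of order $1/M$.

*Lower bound on the nullity.* Fix $x\in[0,1]$. At time $s\in[0,1]$, multiply the reaction intensities by $s$ and add a Poisson$((1-s)Mf'(x))$ number of random unit rows. At $s=0$ the expected nullity per coordinate is $e^{-f'(x)}$. Its derivative in $s$ is
$$\mathbf E\big[f(\alpha)-f(1)+(1-\alpha)f'(x)\big]\ge f(x)+(1-x)f'(x)-f(1),$$
by convexity of $f$. At $s=1$ it is therefore at least $\Phi(x)-f(1)$.

*Upper bound.* Start from those rows of the system on $M+1$ coordinates that avoid the last coordinate. For $k\ge1$, the mean number of these with $k$ legs is $Mf_k-(k-1)f_k$.

To obtain the system on $M$ coordinates, add Poisson$((k-1)f_k)$ rows with $k$ legs, for each $k\geq1$. The expected change of nullity is
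$$-\sum_{k\ge1}(k-1)f_k(1-\alpha^k).$$

To obtain the system on $M+1$ coordinates, add the last coordinate and Poisson$(kf_k)$ rows through it. Suppose that $\ell_0$ of these rows have all their other coordinates frozen, and that $\ell_1$ do not. The nullity changes by $\mathbf 1[\ell_0=0]-\ell_1$, which has mean $e^{-f'(\alpha)}-f'(1)+f'(\alpha)$.

Subtracting, the expected nullities of the two systems differ by $\mathbf E\,\Phi(\alpha)-f(1)\le\max\Phi-f(1)$. Sum over $M$. ∎

### C. Blocked reactions in the symmetric ensemble

**Proposition 3.** *Assume (c). For every $\delta>0$, w.e.h.p. $|U(B_M)-2f(x_*)M|\le\delta M$.*

*Proof.* Let $X$ contain each reaction of $B_M$ with probability $1/2$. Let $\operatorname{dep}(X)$ be the number of its elements that lie in the span of the others. Let $\pi(X)$ be the conditional probability that a fresh random reaction lies in $\operatorname{span}X$.

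*Step 1: factorial moments.* Add to $B_M$ a set $T$ of $t$ independent random reactions.

If none of them is blocked, then summing fluxes gives a flux positive on all of $T$. So $\operatorname{cone}(B_M)$ meets the convex set $\{-\sum_{i\in T}J_i\sigma_i:\text{all }J_i>0\}$. By Lemma 1, $\operatorname{span}X$ meets this set with the same probability. When it does, every element of $T$ is dependent in $X\cup T$. The Mecke formula for Poisson processes, applied to $B_M$ and then to $X$, gives
$$\mathbf E\,(U(B_M))_t\le2^t\,\mathbf E\,(\operatorname{dep}X)_t. \tag{4}$$

If all of $T$ is blocked, then $\operatorname{cone}(B_M)$ misses the convex set $\{-\sum_{i\in T}J_i\sigma_i:J\ge0,\ J\ne0\}$. When $\operatorname{span}X$ misses this set, it contains no element of $T$. Hence
$$\mathbf E\,(|B_M|-U(B_M))_t\le(2f(1)M)^t\,\mathbf E\,(1-\pi(X))^t. \tag{5}$$

*Step 2: bounds on $\pi$ and $\operatorname{dep}$.* Put $\kappa=1-f(x_*)/f(1)$. The maximizer of $\Phi$ is unique and solves (3), so the envelope theorem gives $R'(1)=\kappa f(1)$.

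Let $X_j$ consist of the first $j$ terms of an i.i.d. sequence of reactions, and let $r_j$ be its rank. Changing one reaction changes $r_j$ by at most one. Fix $\eta>0$, take $h>0$ small, and put $m=\lfloor hM\rfloor$. By Lemma 2 and bounded differences, w.e.h.p. both $r_n-r_{n-m}$ and $r_{n+m}-r_n$ lie within $\eta m$ of $\kappa m$, for all $n$ with $|n-f(1)M|\le h^2M$. This range contains $|X|$ w.e.h.p.

For $j<n$, the increment $r_{j+1}-r_j$ has conditional mean $1-\pi(X_j)\ge1-\pi(X_n)$ given the past. Azuma's inequality yields $1-\pi(X_n)\le\kappa+2\eta$ w.e.h.p.

Now reveal the sequence backwards. Given the unordered set $X_j$ and the later terms, $r_j-r_{j-1}$ has mean $I_j/j$, where $I_j=j-\operatorname{dep}X_j$. For $n\le j\le n+m$ we have $I_j\le I_n+m$. Azuma's inequality now yields $(I_n+m)/n\ge\kappa-2\eta$ w.e.h.p.

Since $\eta$ and $h$ can be taken arbitrarily small, for every $\eta'>0$ we have w.e.h.p.
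$$\operatorname{dep}X\le(f(x_*)+\eta')M,\qquad 1-\pi(X)\le\kappa+\eta'. \tag{6}$$

*Step 3: tails.* Take $\eta'$ small compared with $\delta$, and let $e^{-\gamma M}$ bound the probability that (6) fails. Use $t=\lfloor\zeta M\rfloor$ in (4) and (5).

By Cauchy–Schwarz and $\mathbf E|X|^{2t}\le(f(1)M+2t)^{2t}$, the failure event contributes at most $(O(M))^te^{-\gamma M/2}$ to either right-hand side. For $\zeta$ small enough, Markov's inequality then shows that w.e.h.p.
$$U(B_M)\le(2f(x_*)+\delta)M,\qquad |B_M|-U(B_M)\le(2\kappa f(1)+\delta/2)M.$$
Also $|B_M|\ge(2f(1)-\delta/2)M$ w.e.h.p., and the proposition follows. ∎

### D. The largest Boolean solution

In $G$, call a leg external if it is attached to an open leaf. The *size* of a solution is $s=(n,(K_\tau))$, where $n$ counts its available metabolites and $K_\tau$ its reactions of type $\tau$. Put
$$s_*=\big(x_+^2,\ (b_\tau x_+^{k_\tau})\big).$$

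**Lemma 4.** *Assume (b). The size of the largest solution of $B_M$, divided by $M$, tends to $s_*$ in probability. Under (a), the same holds for $G$.*

*Proof.* We follow the usual analysis of cores [15]. Call a leg *exposed* if it is at a balanced metabolite with no leg of the opposite sign. In each round, delete all reactions that have an exposed leg. The process ends at the largest solution.

*Finitely many rounds.* Both networks converge locally to Poisson trees. Consider the child reactions of a given sign at a metabolite, disregarding the constraint at that metabolite. The number that survive $t$ rounds is Poisson with some mean $a^{(t)}$, and
$$a^{(t+1)}=F(a^{(t)}),\qquad F(a)=f'(1-e^{-a}).$$
In $G$ this holds because a leg is external with probability $\varepsilon$, and is internal with a surviving opposite leg with probability $1-e^{-a^{(t)}}$.

In $B_M$ the recursion starts at $f'(1)$ and decreases to the largest fixed point $a_+=f'(x_+)$. In $G$ it starts at $\lambda$, and $F(\lambda)\le\lambda$. It has the same limit provided no fixed point exceeds $\lambda$, which is clear for $\rho=0$.

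For $\rho>0$ and $a\ge\lambda\ge1$, put $u=1+e^{-\lambda}-e^{-a}\ge1$. The polynomial $(gg')'$ has degree at most two and non-negative coefficients, so
$$F'(a)\le\lambda e^{-a}u^2\,\frac{1+4q+q^2}{1+q}.$$
The factor $e^{-a}u^2$ decreases in $a$. Condition (a) thus gives $F'<1$ on $[\lambda,\infty)$, as required.

Write $x=x_+$ and $a=a_+$. Letting $M\to\infty$ and then $t\to\infty$, we obtain the following description of the survivors.

- The number of reactions of type $\tau$, divided by $M$, tends to $b_\tau x^{k_\tau}$.
- A fraction $x^2$ of the metabolites have internal in- and out-degrees that are independent Poisson$(a)$ variables conditioned to be positive.
- The other metabolites carry a vanishing number of internal legs per metabolite, so the density of exposed legs tends to zero.

This proves the lemma when $x=0$.

*The remaining cascade.* Let $x>0$. Permuting the positions of surviving internal legs of equal sign changes neither the leaves nor the first $t$ rounds. Hence, given the surviving types and degrees, legs are matched to positions uniformly.

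Continue by deleting the reaction of one exposed leg at a time. Up to vanishing errors, this reaction has on average $xf''(x)/a$ other internal legs. Each is the only leg of its sign at its metabolite with probability $e^{-a}$, and its removal then exposes $a/x$ legs on average. Each step therefore removes at least one exposed leg and creates on average $f''(x)(1-x)<1$ new ones.

The original degrees are uniformly integrable. The drift thus stays bounded away from zero for $\eta M$ steps, with $\eta>0$ independent of large $t$. By optional stopping, the expected number of steps, capped at $\eta M$, is at most a constant times the initial number of exposed legs. The remaining deletions are therefore negligible as $t\to\infty$. ∎

### E. Networks without dead ends, and proof of Theorem 1

For a size $s$, let $Q_s$ be the law of the following network with $n$ balanced metabolites and $K_\tau$ reactions of type $\tau$. Its $L_+$ positive internal legs are placed by a uniformly random *surjection* onto the metabolites. Its $L_-$ negative internal legs are placed by an independent one. The coefficients are i.i.d.

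In both $G$ and $B_M$, the largest solution conditioned on its size has law $Q_s$, up to labels. To see this, reattach its internal legs by any other pair of surjections onto the same metabolites. This preserves the probability of the network and its set of open leaves. It also preserves maximality, because whether further reactions can be added depends only on the set of available metabolites.

Let $\operatorname{Sur}(L,n)$ be the probability that a uniform map from $L$ points to $n$ points is onto. It equals $L!\,n^{-L}[z^L](e^z-1)^n$. Define
$$\psi(D)=\inf_{a>0}\big[\log(e^a-1)-D\log a\big]+D\log D-D.$$
For $D>1$ the infimum is attained where $a/(1-e^{-a})=D$, and $\psi'(D)=\log(D/a)$. The usual saddle-point estimates give
$$\operatorname{Sur}(L,n)\le O(\sqrt L)\,e^{n\psi(L/n)},\qquad \log\operatorname{Sur}(L,n)=n\psi(L/n)+o(n). \tag{7}$$
The second estimate is uniform for $L/n$ in compact subsets of $(1,\infty)$.

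**Proposition 5.** *Assume (b), (c) and $x_+>0$. For every $\delta>0$ there are $\eta,\gamma>0$ such that, for large $M$ and all sizes with $|s/M-s_*|\le\eta$,*
$$Q_s\big(|U-2f(x_*)M|>\delta M\big)\le e^{-\gamma M}.$$

*Proof.* The largest solution of $B_M$ has metabolite set $S$ exactly when two independent events occur:

- the reactions with all internal legs in $S$ cover $S$ with both signs;
- the other reactions contain no non-empty solution once the constraints on $S$ are dropped.

Call the probability of the second event $A_M(|S|)$. The largest solution then has size $s$ with probability
$$W_M(s)=\binom Mn\operatorname{Sur}(L_+,n)\operatorname{Sur}(L_-,n)\,A_M(n)\prod_\tau\mathbf P\big(\mathrm{Poisson}(Mb_\tau(n/M)^{k_\tau})=K_\tau\big).$$
By Lemma 4 and the pigeonhole principle, some size $s^0$ with $s^0/M\to s_*$ has $W_M(s^0)\ge M^{-O(1)}$. In particular, $A_M(n^0)\ge e^{-M}$ for large $M$.

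Given $s$, put $M'=M+n-n^0$. We compare $W_{M'}(s)$ with $W_M(s^0)$.

The coordinates of $s_*$ are positive, $x_+<1$, and $L_\pm/n$ is close to $a_+/x_+>1$. By Stirling's formula and (7), the explicit factors therefore change by $e^{o_\eta(1)M}$, where $o_\eta(1)\to0$ as $\eta\to0$.

The factors $A_{M'}(n)$ and $A_M(n^0)$ are probabilities of the same event on the same number $M-n^0$ of outer metabolites. The two Poisson processes have intensities that differ by factors $1+O(\eta)$. For a suitable constant $C_0$, configurations with more than $C_0M$ reactions have probability at most $e^{-2M}$. On the other configurations the likelihood ratio is at least $e^{-O(\eta)M}$. Hence
$$A_{M'}(n)\ge\tfrac12e^{-O(\eta)M}A_M(n^0).$$

Altogether, $W_{M'}(s)\ge e^{-o_\eta(1)M}$. The probability to be bounded is at most
$$\frac{\mathbf P\big(|U(B_{M'})-2f(x_*)M|>\delta M\big)}{W_{M'}(s)}.$$
For small $\eta$, Proposition 3 with $\delta/2$ makes the numerator exponentially small, at a rate independent of $\eta$. Choose $\eta$ small enough for this rate to dominate. ∎

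*Proof of Theorem 1.* Lemma 4 gives $|H_{\max}|/M\to\sum_\tau b_\tau x_+^{k_\tau}=2f(x_+)$. If $x_+>0$, condition on the size of $H_{\max}$ and apply Proposition 5, recalling that $U(G)=U(H_{\max})$. If $x_+=0$, then $\varepsilon=0$ and $x_*=0$, and both limits vanish. ∎

*Proof of the Corollary.* For $\rho=0$ and $0<x<1$, the derivative $\Phi'(x)$ has the sign of $\lambda-\Lambda(x)$, where
$$\Lambda(x)=\frac{-(1+q)\log(1-x)}{g(x)g'(x)}.$$
At a positive root, condition (b) says that $\Lambda'(x_+)>0$. For $q<1$ and $r=q/(1-q)$, the function $\Lambda$ is a positive multiple of
$$\frac{1+x/2+x^2/3+\cdots}{1+3rx+2r^2x^2}.$$

The ratios of denominator to numerator coefficients are $1,6r,6r^2,0,\dots$. If $q\le1/7$, then $r\le1/6$ and these ratios are non-increasing. Expanding the numerator of $\Lambda'$ then shows that $\Lambda'>0$ on $(0,1)$. So (b) and (c) hold and $x_*=x_+$, proving part 1.

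If $q>1/7$, then $\Lambda$ initially decreases, so it attains its minimum only in the interior of $(0,1)$. At $\lambda=\min\Lambda$, the function $\Phi$ is strictly decreasing. For slightly larger $\lambda$ it still decreases on a fixed neighbourhood of $0$, so by continuity $0$ remains its unique maximizer. Meanwhile $x_+>0$, and $\Lambda'(x_+)>0$ by analyticity. This proves part 2.

For $q=1$, write $x=1-e^{-a}$. Then $\Lambda=a/x^3$ decreases for $a<a_1$ and increases for $a>a_1$. At a positive root of (3),
$$\Phi(x)-\Phi(0)=e^{-a}(1+a)+ax/4-1.$$
This expression vanishes at $a=0$ and has derivative $e^{-a}(e^a-1-3a)/4$. It is thus negative for $0<a<a_2$ and positive for $a>a_2$, proving part 3. ∎

### F. Proof of Theorem 2

Put $z=c/\lambda$ and $Z=\sum_Hz^{|H|}$, the sum running over solutions. Sizes are now pairs $s=(n,K)$.

*Step 1: first moment.* For any event $\mathcal E$ concerning the network $H$, the Mecke formula gives
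$$\mathbf E\sum_{H\text{ of size }s}z^{|H|}\mathbf 1_{\mathcal E}(H)=\binom Mn\frac{\big(cM(n/M)^4/2\big)^K}{K!}\operatorname{Sur}(2K,n)^2\,Q_s(\mathcal E). \tag{8}$$
This does not depend on $\lambda$. Put $\mu=n/M$ and $D=2K/n$, and let $\operatorname{ent}$ be the binary entropy. The factor multiplying $Q_s(\mathcal E)$ has exponential rate
$$\Psi(\mu,D)=\operatorname{ent}(\mu)+\frac{\mu D}2\log\frac{ec\mu^3}{D}+2\mu\psi(D).$$

Parametrize $D=a/(1-e^{-a})$. The interior stationarity equations become $\mu=\mu(a)$ and $C(a)=c$. At such a point $K/M=aw/2$, and the value of $\Psi$ is
$$V(a)=\log(1+y^2)-\tfrac32aw,\qquad V'=\tfrac12w^4C'.$$
We distinguish three ranges of $y=e^a-1$.

- For $y\ge1+\sqrt2$, the function $w$ decreases, so $C$ and $V$ increase. This range contains $a_1$, and $V(a_1)\approx0.26>0$.
- For $1\le y\le1+\sqrt2$, we have $w\ge1$. So $C(a)\le a\le\log(2+\sqrt2)<1.23<c_1$, and there is no stationary point.
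- For $y\le1$, the inequalities $\log(1+y^2)\le y^2/\sqrt{1+y^2}$ and $(1+y)\log(1+y)\ge y$ give $V\le0$.

The maximum cannot lie at $\mu=1$ or $D=1$, where the inward derivative is $+\infty$. Moreover, $\limsup\Psi\le0$ as $\mu\to0$, and $\Psi$ tends to $-\infty$ superlinearly as $K/M\to\infty$. Hence $\Psi$ has a unique maximizer $(\mu,D)$, given by the value $a>a_1$ in the theorem. Call the maximum $\Psi_*>0$.

Put $x=1-e^{-a}$, and consider the closed ensemble with $q=1$, mean degree $a/x^3$ and $\lfloor\mu M/x^2\rfloor$ metabolites. Its typical largest solution has size $(\mu M,\,awM/2)+o(M)$, which is the maximizing size just found. By the proof of the Corollary, this ensemble satisfies (b) and (c) with $x_+=x$. It has $x_*=0$ if $c<c_2$, and $x_*=x$ if $c>c_2$.

Let $Z_{\rm bad}$ be the weight of the solutions that violate a conclusion of the theorem. In (8), use Proposition 5 for sizes near the maximizer, and the uniqueness of the maximizer for all other sizes. This gives a $\gamma>0$, independent of $\lambda$, with $\mathbf EZ_{\rm bad}\le e^{M(\Psi_*-3\gamma)}$. By Markov's inequality, it remains to prove that for large $\lambda$, with probability tending to one,
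$$Z\ge e^{M(\Psi_*-\gamma)}. \tag{9}$$

*Step 2: a reserve of reactions.* Fix a small $\zeta>0$. Put each reaction in $G_2$ with probability $\zeta$, and otherwise in $G_1$. Write $G_i[S]$ for the reactions of $G_i$ with all legs in $S$.

Fix $S$ of size $n=\lfloor\mu M\rfloor$, and put $\ell=\lceil\zeta\lambda\mu^3/16\rceil$. Repeatedly delete from $S$ a metabolite that has fewer than $\ell$ producers or fewer than $\ell$ consumers among the reactions of $G_2$ inside the current set. Call the result $S'$.

Suppose that $\lceil\zeta n\rceil$ deletions occur, and let $W$ be the set of the first $\lceil\zeta n\rceil$ deleted metabolites. For one of the two signs, each $m\in W$ has fewer than $\ell$ reactions of $G_2$ with a leg of that sign at $m$ and the other three legs in $S\setminus W$. For fixed $W$, these counts are independent Poisson variables of mean at least $\zeta\lambda\mu^3/8$. A union bound over $W$ bounds the probability by
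$$2^M\big(2e^{-\zeta\lambda\mu^3/64}\big)^{\zeta n}.$$
This tends to zero for large $\lambda$. Thus $|S'|\ge(1-\zeta)n$ with probability tending to one.

*Step 3: softening the constraints.* For $H_1\subseteq G_1[S']$, let $j(H_1)$ count the pairs (metabolite of $S'$, sign) that $H_1$ leaves uncovered. Each pair can be covered by at least $\ell$ reactions of $G_2[S']$. For $z\le1$,
$$1-(1+z)^{-\ell}\ge p:=1-e^{-c\zeta\mu^3/32},$$
and $p$ does not depend on $\lambda$.

Apply the Harris inequality to a random subset of $G_2[S']$ with density $z/(1+z)$. It shows that the subsets covering all the missing pairs have total weight at least $p^{j(H_1)}$. The solutions with metabolite set exactly $S'$ therefore have total weight at least
$$Y=\sum_{H_1\subseteq G_1[S']}z^{|H_1|}p^{j(H_1)}.$$

Adding a reaction to $G_1[S']$ multiplies $Y$ by a factor between $1$ and $1+zp^{-4}$. Condition on $G_2$ and on
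$$N_1=|G_1[S']|=(1+o(1))(1-\zeta)\lambda M(|S'|/M)^4/2.$$
The $N_1$ reactions are then i.i.d., and replacing one changes $\log Y$ by at most $zp^{-4}$. The bounded-differences inequality, in its moment-generating and tail forms, gives with probability tending to one
$$\log Y\ge\log\mathbf EY-\tfrac18N_1z^2p^{-8}-o(M).$$
The middle term is $O_\zeta(M/\lambda)$.

With $K=\lfloor\mu DM/2\rfloor$, the terms having $j=0$ and $|H_1|=K$ show that
$$\mathbf EY\ge\binom{N_1}Kz^K\operatorname{Sur}(2K,|S'|)^2.$$
By (7), it follows that with probability tending to one
$$\log Y\ge M\big(\Psi_*-\operatorname{ent}(\mu)-o_\zeta(1)-O_\zeta(1/\lambda)\big). \tag{10}$$

*Step 4: summing over $S$.* By symmetry and Markov's inequality, with probability tending to one at least half of the $\binom Mn$ sets $S$ satisfy both (10) and $|S\setminus S'|\le\zeta M$. Each $S'$ arises from at most $e^{M\operatorname{ent}(\zeta)}$ such sets. Consequently,
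$$\log Z\ge M\big(\Psi_*-o_\zeta(1)-O_\zeta(1/\lambda)\big).$$
Choosing first $\zeta$ small and then $\lambda$ large proves (9). ∎
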